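# Tangent planes and dimension for nonsmooth equality constraints under a limiting constraint qualification

Claude

*Autonomous unpublished manuscript*

**Abstract** We ask whether the constraint qualification built from the nonconvex sets $\partial h_j\cup\partial(-h_j)$ makes each of $l$ locally Lipschitz equations $h_j=0$ in $\mathbb R^n$ remove exactly one dimension. Metric regularity, which the qualification implies, is not enough for this. We prove that under the qualification every tangent plane of the solution set has dimension $n-l$, and that no blow-up of the set contains a larger subspace. In particular, a solution is isolated only if $l=n$. In that case the qualification implies its convexified version, and $h$ has a Lipschitz local inverse. If the functions are also directionally differentiable, the solution set has local topological and Hausdorff dimension $n-l$, and its points persist under small continuous perturbations. Without directional differentiability the Hausdorff dimension can be larger, and the topological dimension is left open.

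**Keywords** Equality constraint · Constraint qualification · Limiting subdifferential · Metric regularity · Inverse function theorem

**Mathematics Subject Classification** 49J52 · 49J53 · 26B10 · 90C31

## 1 Introduction

Multiplier rules for Lipschitz equality constraints $h_j(x)=0$, $j=1,\dots,l$, are often written in terms of the sets
$$A_j(x):=\partial h_j(x)\cup\partial(-h_j)(x),$$
where $\partial$ is the limiting subdifferential (see e.g., Mordukhovich 2006; Chuong and Kim 2014, 2016). In their work on fractional multiobjective problems, Chuong and Kim (2016, Definition 3.2) impose a qualification (CQ) whose equality part reads
$$\gamma\in\mathbb R^l_+,\quad 0\in\sum_{j=1}^l\gamma_jA_j(\bar x)\quad\Longrightarrow\quad\gamma=0. \tag{EQ}$$
For smooth functions on $\mathbb R^n$ this is linear independence of the gradients, and $Z:=h^{-1}(0)$ is locally a manifold of dimension $n-l$. For nonsmooth functions $Z$ need not be a manifold, since $|x_1|-|x_2|$ satisfies (EQ) at the origin. Does each equation still remove exactly one dimension?

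The available tools do not decide this. Clarke's inverse and implicit function theorems (Clarke 1976, 1983) require a convex set of matrices to be nonsingular, whereas (EQ) allows $0\in\operatorname{conv}\partial h_j(\bar x)$. Dolgopolik (2020) constructs tangent directions for quasidifferentiable constraints, under a qualification on selected convex approximations.

The known consequence of (EQ) is metric regularity of $h$, and metric regularity can miscount dimensions in both directions. Globally metrically regular Lipschitz maps are the Lipschitz quotients of Bates et al. (1999). Csörnyei (2001) constructed one from $\mathbb R^3$ onto $\mathbb R^2$ with a fiber containing a plane. The cone over the Hopf map, from $\mathbb R^4$ onto $\mathbb R^3$, has an isolated zero. Positive results are known for square systems with additional structure. Fusek (2001) proved that directionally differentiable, metrically regular Lipschitz maps have isolated zeros. Dontchev and Rockafellar (1996) proved that metric regularity implies strong regularity for variational inequalities over polyhedra.

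We show that (EQ) excludes both of the examples above.

1. For arbitrary Lipschitz data, no blow-up of $Z$ contains a subspace of dimension greater than $n-l$, and a blow-up that is a subspace has dimension exactly $n-l$ (Theorem 3.2).
2. For directionally differentiable data, $Z$ has local topological and Hausdorff dimension $n-l$, and its points are stable under continuous perturbations (Theorem 4.2).
3. For $l=n$, (EQ) implies the hypothesis of Clarke's inverse function theorem (Theorem 5.1).

The upper bound comes from the colorful Carathéodory theorem of Bárány (1982). The lower bound is the main point. We replace the equations, one at a time, by pairs of concave inequalities, without changing the solution set or enlarging the sets $A_j$. This uses a comparison of a function with its translates, in the spirit of the sliding method (Berestycki and Nirenberg 1991). It also uses stability properties of subgradients familiar from viscosity solutions (Crandall et al. 1984).

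One case remains open. For Lipschitz data that are not directionally differentiable, we do not determine the topological dimension of $Z$ in general. Its Hausdorff dimension can then exceed $n-l$ (Example 4.4).

Section 2 collects notation and auxiliary lemmas. Section 3 treats tangent planes, Sect. 4 directionally differentiable constraints, and Sect. 5 square systems.

## 2 Preliminaries

We work in Euclidean $\mathbb R^n$ and write $t_+:=\max\{t,0\}$. For a locally Lipschitz function $\varphi$, the symbols $\widehat\partial\varphi$, $\partial\varphi$ and $\partial_C\varphi$ denote the Fréchet, limiting and Clarke subdifferentials. The map $\partial\varphi$ has nonempty values and closed graph, and is locally bounded. If $\partial_B\varphi(x)$ is the set of limits of gradients at points tending to $x$, then $\partial_C\varphi(x)=\operatorname{conv}\partial_B\varphi(x)$. We use Fermat's rule and the sum and chain rules as in Mordukhovich (2006). For a set that is not a subspace, $\dim$ means covering dimension.

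Let $I$ be a finite set and $J:=\{1,\dots,l\}$, $l\ge1$. Let $g_i$, $h_j$ be locally Lipschitz on $\mathbb R^n$, and let $\Omega$ be locally closed. Put
$$Z:=\{x\mid h_j(x)=0,\ j\in J\},\qquad C:=\{x\in\Omega\cap Z\mid g_i(x)\le0,\ i\in I\}.$$
Let $I(\bar x)$ index the inequalities active at $\bar x\in C$. Condition (CQ) of Chuong and Kim (2016) says that
$$0\in\sum_{i\in I(\bar x)}\beta_i\partial g_i(\bar x)+\sum_{j\in J}\gamma_jA_j(\bar x)+N(\bar x;\Omega)$$
with nonnegative multipliers forces all of them to vanish. It implies (EQ).

Write $A_j:=A_j(\bar x)$. By compactness, (EQ) gives $\kappa>0$ such that
$$\Big\|\sum_{j\in J}\gamma_ja_j\Big\|\ge\kappa\sum_{j\in J}\gamma_j\qquad\text{for all }\gamma\in\mathbb R^l_+,\ a_j\in A_j. \tag{2.1}$$
By the closed graph property, (EQ) also holds at all points near $\bar x$.

The map $h$ is metrically regular around $\bar x$ if and only if
$$0\notin\partial\langle y,h\rangle(\bar x)\qquad\text{for all }y\ne0 \tag{2.2}$$
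(Mordukhovich 2006, Theorems 1.90 and 4.18). Since $\partial\langle y,h\rangle(\bar x)\subset\sum_j|y_j|A_j$, condition (EQ) at $\bar x\in Z$ implies (2.2). Hence there is $c>0$ with
$$\operatorname{dist}(x,Z)\le c\|h(x)\|\qquad\text{for }x\text{ near }\bar x. \tag{2.3}$$

**Lemma 2.1** (See Bárány 1982) *Let $S_1,\dots,S_l$ be subsets of a real vector space of dimension at most $l-1$, with $0\in\operatorname{conv}S_j$ for every $j$. Then $0\in\operatorname{conv}\{a_1,\dots,a_l\}$ for some $a_j\in S_j$.*

**Lemma 2.2** (See Bredon 1997, Sects. II.16 and V.9) *Let $B\subset\mathbb R^n$ be an open ball and $F\subset\mathbb R^n$ a closed set. If $\widetilde H_{l-1}(B\setminus F;\mathbb Z)\neq0$, then $\dim(F\cap B)\ge n-l$.*

Indeed, Alexander duality identifies this group with $\check H_c^{\,n-l}(F\cap B;\mathbb Z)$, and these cohomology groups vanish in degrees above the covering dimension.

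For a nonempty compact set $A\subset\mathbb R^n$, let $\mathcal F(A)$ be the class of locally Lipschitz functions $\varphi:\mathbb R^n\to\mathbb R$ with $\widehat\partial\varphi(x)\subset A$ for all $x$. Equivalently, $\partial\varphi(x)\subset A$ for all $x$. Every member is Lipschitz with constant $\max_{a\in A}\|a\|$.

**Lemma 2.3** *The class $\mathcal F(A)$ is closed under the maps $\varphi\mapsto r^{-1}\varphi(v+r\,\cdot)+\alpha$, where $r>0$, $v\in\mathbb R^n$ and $\alpha\in\mathbb R$. It is also closed under locally uniform limits and under real-valued infima of arbitrary families.*

*Proof* The first assertion is immediate. Let continuous functions $\varphi_\nu$ converge to $\varphi$ locally uniformly, and let $\xi\in\widehat\partial\varphi(x)$. There is a $C^1$ function $\theta$ with $\nabla\theta(x)=\xi$ such that $\varphi-\theta$ has a strict local minimum at $x$ (Rockafellar and Wets 1998, Proposition 8.5). Minimizing $\varphi_\nu-\theta$ near $x$ gives, for large $\nu$,
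$$x_\nu\to x,\qquad \xi_\nu:=\nabla\theta(x_\nu)\in\widehat\partial\varphi_\nu(x_\nu),\qquad \xi_\nu\to\xi. \tag{2.4}$$
This proves the assertion on limits.

Now let $\varphi$ be a real-valued infimum, and fix $x$. Choose members $\varphi_\nu$ of the family with $\varphi_\nu(x)\to\varphi(x)$. A subsequence converges locally uniformly to some $\varphi_*\in\mathcal F(A)$. Since $\varphi_*\ge\varphi$ with equality at $x$, we have $\widehat\partial\varphi(x)\subset\widehat\partial\varphi_*(x)\subset A$. □

For $z\in Z$ and $r>0$, put $h_{z,r}(u):=h(z+ru)/r$.

**Lemma 2.4** *Let* (EQ) *hold at $\bar x\in Z$, and let $Z\ni z_\nu\to\bar x$ and $r_\nu\downarrow0$. A subsequence of $h_{z_\nu,r_\nu}$ converges locally uniformly. For any such subsequence, the limit $\hat h$ satisfies $\pm\hat h_j\in\mathcal F(A_j)$ for all $j$, and*
$$(Z-z_\nu)/r_\nu\to\hat h^{-1}(0)$$
*in the Painlevé–Kuratowski sense.*

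*Proof* A convergent subsequence exists by the Arzelà–Ascoli theorem. By (2.4), every Fréchet subgradient of $\pm\hat h_j$ is a limit of Fréchet subgradients of $\pm h_j$ at points tending to $\bar x$. It therefore lies in $A_j$.

Cluster points of sequences from $(Z-z_\nu)/r_\nu$ are zeros of $\hat h$. Conversely, if $\hat h(u)=0$, then $\operatorname{dist}(z_\nu+r_\nu u,Z)=o(r_\nu)$ by (2.3). □

The last lemma extends the multiplier rule from equations to pairs of inequalities that cannot be violated simultaneously.

**Lemma 2.5** *Assume* (2.1) *and fix $k\in J$. For $j\ne k$, let $\varphi_j^+,\varphi_j^-\in\mathcal F(A_j)$ satisfy $\varphi_j^++\varphi_j^-\le0$, and put*
$$S:=\{x\mid\varphi_j^+(x)\le0,\ \varphi_j^-(x)\le0\ \text{ for all }j\ne k\}. \tag{2.5}$$
*If $\varphi\in\mathcal F(A_k)$, $y\in\mathbb R^n$ and $0\le\varepsilon<\kappa$, then $\varphi+\varepsilon\|\cdot-y\|$ has no local minimizer on $S$.*

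*Proof* Suppose that $u$ minimizes this function on $S\cap D$, where $D$ is a closed ball centered at $u$. Let $u_\nu$ minimize over $D$ the function
$$\varphi+\varepsilon\|\cdot-y\|+\|\cdot-u\|^2+\nu\sum_{j\ne k}\big[(\varphi_j^+)_+^2+(\varphi_j^-)_+^2\big].$$
Comparison with the value at $u$ shows that every cluster point of $(u_\nu)$ lies in $S$ and equals $u$. So $u_\nu\to u$.

For each $j\neq k$, at most one of the numbers $\varphi_j^\pm(u_\nu)$ is positive. For large $\nu$, Fermat's rule and the sum and chain rules therefore give $a_j\in A_j$ and $\gamma_j\ge0$ with
$$\Big\|a_k+\sum_{j\ne k}\gamma_ja_j\Big\|\le\varepsilon+2\|u_\nu-u\|<\kappa .$$
This contradicts (2.1). □

## 3 Tangent planes of Lipschitz equality constraints

In this section the functions $h_j$ are only assumed to be locally Lipschitz.

**Definition 3.1** Let $\bar x\in Z$.

(i) A *blow-up* of $Z$ at $\bar x$ is a Painlevé–Kuratowski limit of sets $(Z-z_\nu)/r_\nu$ with $Z\ni z_\nu\to\bar x$ and $r_\nu\downarrow0$. A *tangent plane* is a blow-up that is a linear subspace.

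(ii) The point $\bar x$ is a *stable solution* if for every ball $B$ centered at $\bar x$ there is $\eta>0$ such that every continuous $\tilde h:B\to\mathbb R^l$ with $\sup_B\|\tilde h-h\|<\eta$ has a zero.

**Theorem 3.2** *Let* (EQ) *hold at $\bar x\in Z$, and let $L\subset\mathbb R^n$ be a linear subspace.*

*(i) If $L$ is contained in a blow-up of $Z$ at $\bar x$, then $\dim L\le n-l$. In particular, $l\le n$.*

*(ii) If $L$ is a tangent plane of $Z$ at $\bar x$, then $\dim L=n-l$. Moreover, $\bar x$ is a stable solution, and $\dim(Z\cap B)\ge n-l$ for every open ball $B$ centered at $\bar x$.*

*Proof* By Lemma 2.4, the blow-up equals $\hat h^{-1}(0)$, where $\hat h=\lim h_{z_\nu,r_\nu}$ and $\pm\hat h_j\in\mathcal F(A_j)$. Let $\ell$ bound the norms of the elements of all the $A_j$.

(i) Put
$$\psi_j(x):=\inf\{s\,\hat h_j(x+w)\mid w\in L,\ s=\pm1\}.$$
Since $\hat h_j$ vanishes on $L$, we have $-\ell\|x\|\le\psi_j(x)\le0$. By Lemma 2.3, $\psi_j\in\mathcal F(A_j)$. The function $\psi_j$ is invariant under translations by $L$, so its gradients lie in the compact set $A_j\cap L^\perp$. It attains its maximum at $0$, and hence
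$$0\in\partial_C\psi_j(0)\subset\operatorname{conv}(A_j\cap L^\perp),\qquad j\in J.$$
If $\dim L^\perp\le l-1$, Lemma 2.1 contradicts (2.1). This proves (i).

(ii) Now $\hat h^{-1}(0)=L$. Call a family $\Phi=(\varphi_j^+,\varphi_j^-)_{j\in J}$ a *relaxation* if it has the following two properties.

- For every $j$, the functions $\varphi_j^\pm$ belong to $\mathcal F(A_j)$, vanish on $L$, and satisfy $\varphi_j^++\varphi_j^-\le0$.
- At every $x\notin L$, at least one of the $2l$ functions is positive.

A relaxation defines the continuous map
$$H_\Phi:=\big((\varphi_j^+)_+-(\varphi_j^-)_+\big)_{j\in J}:\ \mathbb R^n\setminus L\to\mathbb R^l\setminus\{0\}.$$
All homotopies below are between maps with this domain and range. The family $(\hat h_j,-\hat h_j)_j$ is a relaxation, and its map is $\hat h$.

Fix a relaxation $\Phi$ and an index $k$. In Steps 1 and 2 we replace the $k$th pair by a pair of concave functions, obtaining a relaxation with a homotopic map.

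*Step 1: comparison with translates.* Define $S$ by (2.5), and put
$$Y^\pm:=\{x\in S\mid\varphi_k^\pm(x)>0\}.$$
The closed set $S$ is the disjoint union of $L$, $Y^+$ and $Y^-$. Both sets $Y^\pm$ are open in $S$, so both sets $L\cup Y^\pm$ are closed.

Fix a sign and write $\varphi:=\varphi_k^\pm$ and $Y:=Y^\pm$. The function
$$\psi(v):=\inf_{w\in L}\varphi(v+w)$$
is real-valued, because $|\varphi(v+w)|\le\ell\|v\|$. It belongs to $\mathcal F(A_k)$, is invariant under translations by $L$, and satisfies $\psi(0)=0$ and $\psi\le\varphi$. We claim that
$$\varphi(v+y)\ge\psi(v)\qquad\text{for all }v\in\mathbb R^n,\ y\in Y. \tag{3.1}$$

Suppose that (3.1) fails for some $v$ and $y$. On $L\cup Y$ we have $\varphi\ge0$, and thus $\varphi(v+\cdot)\ge-\ell\|v\|$. Therefore
$$\varphi(v+\cdot)+\tfrac\kappa2\|\cdot-y\|$$
attains its minimum over $L\cup Y$ at some point $u$. Since $\varphi(v+u)\le\varphi(v+y)<\psi(v)$, the point $u$ is not in $L$. So $u\in Y$, and $u$ is a local minimizer on $S$. As $\varphi(v+\cdot)\in\mathcal F(A_k)$, this contradicts Lemma 2.5.

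Apply (3.1) to $v+w$ and take the infimum over $w\in L$. This gives
$$\psi(v+y)\ge\psi(v)\qquad\text{for all }v\in\mathbb R^n,\ y\in Y. \tag{3.2}$$

*Step 2: a concave replacement.* Put
$$\omega(x):=\inf_{v\in\mathbb R^n}\big[\psi(v+x)-\psi(v)\big].$$
This function is real-valued, so $\omega\in\mathcal F(A_k)$ by Lemma 2.3. It vanishes on $L$. Taking $v=0$ gives $\omega\le\psi\le\varphi$, and (3.2) gives $\omega\ge0$ on $Y$. Splitting an increment of $\psi$ into two increments shows that
$$\omega(x+x')\ge\omega(x)+\omega(x').$$

In particular, the functions $2^{-N}\omega(2^N\cdot)$ increase with $N$. They are $\ell$-Lipschitz and vanish at $0$, so they converge locally uniformly to some $\chi\in\mathcal F(A_k)$. The limit is continuous and superadditive, and $\chi(2x)=2\chi(x)$. Hence it is concave.

Also, $\chi=0$ on $L$ and $\chi\ge\omega\ge0$ on $Y$. A zero of $\chi$ in $Y$ would be a local minimizer of $\chi$ on $S$, which Lemma 2.5 forbids. Thus $\chi>0$ on $Y$.

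Carry this out for both signs, obtaining $\omega^\pm$ and $\chi^\pm$. From $\omega^++\omega^-\le\varphi_k^++\varphi_k^-\le0$ we get $\chi^++\chi^-\le0$. Replace the $k$th pair of $\Phi$ by $(\chi^+,\chi^-)$, and call the result $\Phi'$.

Outside $S$, one of the unchanged functions is positive, and on $Y^\pm$ we have $\chi^\pm>0$. So $\Phi'$ is a relaxation. Outside $S$, the maps $H_\Phi$ and $H_{\Phi'}$ share a nonzero component. On $Y^\pm$, their $k$th components both have the sign $\pm$. The straight-line homotopy between them therefore avoids $0$.

*Step 3: linearization.* Apply Steps 1 and 2 for $k=1,\dots,l$ in turn. We reach a relaxation $\Phi$ in which every function is concave and $H_\Phi$ is homotopic to $\hat h$.

For each $j$, the concave function $\varphi_j^+$ lies below the convex function $-\varphi_j^-$. Convex separation gives an affine function $\lambda_j$ with
$$\varphi_j^+\le\lambda_j\le-\varphi_j^-.$$
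It vanishes on $L$ and so is linear. Put $\Lambda:=(\lambda_1,\dots,\lambda_l)$.

Wherever the $j$th component of $H_\Phi$ is nonzero, $\lambda_j$ is nonzero with the same sign. Hence $\ker\Lambda=L$, and $\Lambda$ is homotopic to $H_\Phi$. It follows that $\dim L\ge n-l$. By (i), equality holds, and $\Lambda$ maps $L^\perp$ isomorphically onto $\mathbb R^l$.

*Step 4: degree.* Let $D$ be the closed unit ball of $L^\perp$. By Step 3, the Brouwer degree of $\hat h$ on $D$ with respect to $0$ is $\pm1$. Put $D_\nu:=z_\nu+r_\nu D$. By uniform convergence, for large $\nu$ the map $h$ has no zero on the boundary sphere of $D_\nu$, and has degree $\pm1$ on $D_\nu$.

Given $B$, fix such a $\nu$ with $D_\nu\subset B$. Every continuous map close enough to $h$ has the same degree on $D_\nu$, and so has a zero. Moreover, $h$ sends the class of the boundary sphere in $\widetilde H_{l-1}(B\setminus Z)$ to a generator of $\widetilde H_{l-1}(\mathbb R^l\setminus\{0\})$. This class is therefore nonzero, and Lemma 2.2 completes the proof. □

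Let $\mathcal H^s$ denote $s$-dimensional Hausdorff measure.

**Corollary 3.3** *Let $U$ be open, and let* (EQ) *hold at every point of $Z\cap U$.*

*(i) For every Lipschitz map $\Gamma:\mathbb R^{n-l+1}\to\mathbb R^n$,*
$$\mathcal H^{n-l+1}\big(Z\cap U\cap\Gamma(\mathbb R^{n-l+1})\big)=0.$$

*(ii) If $Z\cap U$ is a bi-Lipschitz image of a nonempty open subset of $\mathbb R^d$, then $d=n-l$.*

*(iii) If $l<n$, then $Z\cap U$ has no isolated point.*

*Proof* (i) Almost every $t\in\Gamma^{-1}(Z\cap U)$ is a density point of this set at which $\Gamma$ is differentiable. For such $t$, every blow-up with $z_\nu\equiv\Gamma(t)$ contains the range of $\nabla\Gamma(t)$. So $\operatorname{rank}\nabla\Gamma(t)\le n-l$ by Theorem 3.2(i), and the area formula applies.

(ii) At a point where the bi-Lipschitz parametrization is differentiable, the range of its derivative is a tangent plane of dimension $d$. Apply Theorem 3.2(ii).

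(iii) At an isolated point, $\{0\}$ is a tangent plane. □

Metric regularity cannot replace (EQ) in either part of Theorem 3.2. Csörnyei's map shows this for (i), and the following classical map shows it for (ii).

**Example 3.4** Identify $\mathbb R^4$ with $\mathbb C^2$ and $\mathbb R^3$ with $\mathbb R\times\mathbb C$. Put $h(0):=0$ and
$$h(z,w):=\frac{(|z|^2-|w|^2,\ 2z\bar w)}{\|(z,w)\|}.$$
This map is Lipschitz and positively homogeneous, and it is a smooth submersion away from $0$. For $y\ne0$, the gradients of $\langle y,h\rangle$ away from $0$ are thus bounded away from zero. The function $\langle y,h\rangle$ is even and takes negative values, so it has no Fréchet subgradient at $0$. Hence (2.2) holds. Yet $\|h(x)\|=\|x\|$, so $Z=\{0\}$ although $n-l=1$.

**Remark 3.5** Condition (EQ) also follows from the generalized convex-affine property of Chuong and Kim (2016, Definition 3.7), provided that $h(\Omega)$ lies in no affine hyperplane. Indeed, suppose that $\sum_j\gamma_jy_j^*=0$ with $y_j^*\in A_j$, and let $\omega_j=\pm1$ be the signs that their definition attaches to the $y_j^*$. Then $\sum_j\gamma_j\omega_j(h_j(x)-h_j(\bar x))=0$ for all $x\in\Omega$, which forces $\gamma=0$.

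## 4 Dimension of directionally differentiable constraints

We now show that tangent planes are plentiful when $h$ has one-sided directional derivatives. This covers locally Lipschitz functions that are convex, differences of convex functions, Clarke regular, piecewise smooth or semialgebraic.

If $h$ is directionally differentiable at $z\in Z$, then $h_{z,r}$ converges locally uniformly, as $r\downarrow0$, to a positively homogeneous map $h'_z$. The set
$$L_z:=\{w\mid h'_z(\cdot+w)=h'_z\}$$
is an additive group invariant under positive dilations. It is thus a linear subspace, and $h'_z$ vanishes on it.

**Lemma 4.1** *Let $F\subset Z$ be nonempty and locally closed, and let $h$ be directionally differentiable at every point of $F$. Then all $z$ in a dense $G_\delta$ subset of $F$ have the following property: if $x_\nu\ne x'_\nu$ are points of $F$ tending to $z$ and $(x'_\nu-x_\nu)/\|x'_\nu-x_\nu\|\to w$, then $w\in L_z$.*

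*Proof* For $N,q\in\mathbb N$, let $F_{N,q}$ be the set of $x\in F$ such that
$$\|h_{x,r}(u)-h_{x,s}(u)\|\le1/N\qquad\text{whenever }\|u\|\le N\text{ and }r,s\in(0,1/q].$$
These sets are closed in $F$, and for each $N$ they cover $F$. By Baire's theorem, $G:=\bigcap_N\bigcup_q\operatorname{int}_FF_{N,q}$ is a dense $G_\delta$ subset of $F$.

Let $z\in G$. Given $N$, choose $q$ with $z\in\operatorname{int}_FF_{N,q}$. For $x\in F$ near $z$, $r\le1/q$ and $\|u\|\le N$, we have
$$\|h_{x,r}(u)-h'_z(u)\|\le 2/N+\|h_{x,1/q}(u)-h_{z,1/q}(u)\|.$$
Hence $h_{x,r}\to h'_z$ locally uniformly as $F\ni x\to z$ and $r\downarrow0$.

Now put $r_\nu:=\|x'_\nu-x_\nu\|$ and pass to the limit in the identity
$$h_{x'_\nu,r_\nu}=h_{x_\nu,r_\nu}\big(\cdot+(x'_\nu-x_\nu)/r_\nu\big).$$
This gives $h'_z=h'_z(\cdot+w)$. □

Call a set *$d$-rectifiable* if it is covered by countably many Lipschitz images of subsets of $\mathbb R^d$.

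**Theorem 4.2** *Let $U$ be open. Suppose that at every point of $Z\cap U$ the map $h$ is directionally differentiable and* (EQ) *holds. Then the following are true.*

*(i) The set $Z\cap U$ is $(n-l)$-rectifiable.*

*(ii) For $z$ in a dense $G_\delta$ subset of $Z\cap U$, the sets $(Z-z)/r$ converge, as $r\downarrow0$, to a subspace of dimension $n-l$.*

*(iii) Every point of $Z\cap U$ is a stable solution. Every nonempty relatively open subset of $Z\cap U$ has covering dimension and Hausdorff dimension $n-l$.*

*Proof* For $z\in Z\cap U$, Lemma 2.4 gives $(Z-z)/r\to(h'_z)^{-1}(0)$. This cone contains $L_z$, so $\dim L_z\le n-l$ by Theorem 3.2(i).

(i) Let $W$ be the union of all relatively open, $(n-l)$-rectifiable subsets of $Z\cap U$. It is a countable union of such sets, so it is $(n-l)$-rectifiable. Suppose that $F:=(Z\cap U)\setminus W$ is nonempty. Choose $z\in F$ as in Lemma 4.1, and let $\pi$ be the orthogonal projection onto $L_z$.

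For $x,x'\in F$ near $z$ we have $\|x-x'\|\le2\|\pi(x-x')\|$. Otherwise the lemma would give a unit vector $w\in L_z$ with $\|\pi w\|\le1/2$. So, near $z$, the set $F$ is a Lipschitz image of a subset of $L_z$. Then $Z\cap U=W\cup F$ is $(n-l)$-rectifiable near $z$. Hence $z\in W$, a contradiction.

(ii) Apply Lemma 4.1 with $F=Z\cap U$, and let $z$ be one of the points it provides. Every unit vector of the cone $(h'_z)^{-1}(0)$ is a limit of secant directions of $Z$ at $z$, so it lies in $L_z$. Thus $(h'_z)^{-1}(0)=L_z$ is a tangent plane, and Theorem 3.2(ii) gives its dimension.

(iii) Every open ball that meets $Z\cap U$ contains a smaller ball centered at a point from (ii). Theorem 3.2(ii) then gives stability and the lower bound on covering dimension. Part (i) bounds the Hausdorff dimension from above. Finally, covering dimension never exceeds Hausdorff dimension (Hurewicz and Wallman 1941, Chap. VII). □

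The map in Example 3.4 is directionally differentiable. So the lower bound in (iii) fails under metric regularity alone, even in this class.

The dimension count extends to the full feasible set, with no differentiability required of the $g_i$.

**Corollary 4.3** *Let* (CQ) *hold at $\bar x\in C\cap\operatorname{int}\Omega$, and let $h$ be directionally differentiable at the points of $Z$ near $\bar x$. Then $C\cap B$ has covering dimension and Hausdorff dimension $n-l$ for all small open balls $B$ centered at $\bar x$.*

*Proof* Since $C\subset Z$, it suffices by Theorem 4.2 to find a nonempty relatively open subset of $Z$ inside $C\cap B$. This is clear if $I(\bar x)=\emptyset$.

Otherwise put $g:=\max_{i\in I(\bar x)}g_i$. Under (EQ) we have $N(\bar x;Z)\subset\sum_j\mathbb R_+A_j$ (Mordukhovich 2006, Corollary 4.36). If $\bar x$ were a local minimizer of $g$ on $Z$, Fermat's rule and the subdifferential rule for maxima would contradict (CQ). So $Z$ has points with $g<0$ arbitrarily close to $\bar x$. Around such points, $C$ and $Z$ coincide. □

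The statements on rectifiability and Hausdorff dimension do need directional differentiability.

**Example 4.4** In the open unit disc of $\mathbb R^2$, choose $N$ disjoint closed discs $D_i$ with centers $c_i$ and radius $r<1/2$, where $Nr>1$. Take distinct $t_i\in(-1/4,1/4)$. For small $\varepsilon>0$, the maps
$$x\mapsto\big(t_i+\varepsilon(x-c_i)_1,\ (x-c_i)_2\big)$$
send the $D_i$ onto disjoint ellipses in the unit disc. By the disc theorem (Hirsch 1976, Chap. 8), they extend to a diffeomorphism of $\mathbb R^2$ that is the identity outside a compact subset of the open unit disc. Let $\theta$ be its second component. The set $G:=\nabla\theta(\mathbb R^2)$ is compact and omits $0$.

Put $\theta_0(x):=x_2$. Define $\theta_{m+1}(x):=r\,\theta_m((x-c_i)/r)$ on each $D_i$, and $\theta_{m+1}:=\theta$ elsewhere. Every $\theta_m$ is smooth with gradient in $G$, and $\sup|\theta_{m+1}-\theta_m|=O(r^m)$.

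By Lemma 2.3, the limit $h$ satisfies $\pm h\in\mathcal F(G\cup-G)$. So (EQ) holds everywhere, with $l=1$. Since $h(c_i+rx)=rh(x)$ for $\|x\|\le1$, the set $Z$ contains the attractor of the maps $x\mapsto c_i+rx$. Its Hausdorff dimension is $\log N/\log(1/r)>1=n-l$.

## 5 Square systems

By Corollary 3.3, isolated solutions occur only when $l=n$. In this case, using the nonconvex sets $A_j$ does not weaken the qualification at all.

**Theorem 5.1** *Let $l=n$. Then* (EQ) *holds at $\bar x$ if and only if every matrix whose $j$th row lies in $\partial_Ch_j(\bar x)$, $j\in J$, is nonsingular. In this case $h$ has a Lipschitz inverse near $\bar x$.*

*Proof* The matrix condition implies (EQ), because $A_j\subset\partial_Ch_j(\bar x)\cup-\partial_Ch_j(\bar x)$.

Conversely, assume (EQ) and put $G_j:=\partial_Bh_j(\bar x)$. Both $G_j$ and $-G_j$ lie in $A_j$. Fix $k$, and fix $b_j\in G_j$ for $j\ne k$.

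For every $a\in A_k$, the vectors $a$ and $b_j$, $j\neq k$, are linearly independent. Indeed, in a linear relation we may make the coefficient of $a$ nonnegative and absorb the other signs into the $b_j$, and then (EQ) applies. Define $v$ by
$$\langle a,v\rangle=\det(b_1,\dots,b_{k-1},a,b_{k+1},\dots,b_n)\qquad\text{for all }a\in\mathbb R^n.$$
Then $v\neq0$ and $A_k\cap v^\perp=\emptyset$. Hence $A_k(x)\cap v^\perp=\emptyset$ for all $x$ in some ball $B(\bar x,2\delta)$.

A local extremum of $h_k$ along a line parallel to $v$, at a point $x$ of this ball, would produce an element of $A_k(x)\cap v^\perp$. So $h_k$ is strictly monotone on every chord of the ball parallel to $v$. The continuous function
$$x\mapsto h_k(x+\delta v/\|v\|)-h_k(x)$$
therefore has a constant nonzero sign $s$ on $B(\bar x,\delta)$. It follows that $s\langle\nabla h_k,v\rangle\ge0$ on this ball, wherever the gradient exists. Passing to the limit and using $G_k\cap v^\perp=\emptyset$, we get $s\langle b,v\rangle>0$ for all $b\in G_k$.

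Thus changing one row within its set $G_k$ never changes the sign of the determinant. The determinant has a constant nonzero sign on $G_1\times\dots\times G_n$. By multilinearity, it has the same sign on the product of the convex hulls, which is $\prod_j\partial_Ch_j(\bar x)$. This product contains the generalized Jacobian of $h$ at $\bar x$, so the theorem of Clarke (1976) provides the inverse. □

The equivalence fails for every $l<n$.

**Example 5.2** Let $h(x):=(|x_1|-|x_2|,x_3,\dots,x_{l+1})$ and $\bar x:=0$. Then $A_1$ is the boundary of the square $[-1,1]^2\times\{0\}$, and $A_j=\{\pm e_{j+1}\}$ for $j\ge2$. So (EQ) holds, although $0\in\partial_Ch_1(0)$.

We end with a class of systems for which metric regularity alone is enough.

**Corollary 5.3** *Suppose that $h_j(x)=\theta_j(x^j)+\eta_j(x)$, where $\theta_j$ is locally Lipschitz, $\eta_j$ is $C^1$, and $x^1,\dots,x^l$ are disjoint, possibly empty, groups of coordinates. Then* (EQ) *holds at $\bar x$ if and only if $h$ is metrically regular around $\bar x$. In particular, if $l=n$, metric regularity implies that $h$ has a Lipschitz local inverse.*

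*Proof* The subdifferential of a sum of Lipschitz functions of separate variables is the product of their subdifferentials (Rockafellar and Wets 1998, Proposition 10.5). Adding a $C^1$ function translates the subdifferential. Hence $\partial\langle y,h\rangle(\bar x)=\sum_j\partial(y_jh_j)(\bar x)$, and (2.2) is equivalent to (EQ). The last assertion follows from Theorem 5.1. □

A complementarity problem, written as $\min\{a_i,b_i\}=0$ and $b-F(a)=0$ with $F$ of class $C^1$, has this form. For that problem the last assertion is due to Dontchev and Rockafellar (1996). Corollary 5.3 allows each minimum to be replaced by an arbitrary Lipschitz function of its own variables.
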